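\documentclass{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbf P}}
\newcommand{\Eb}{{\mathbf E}}
\newcommand{\one}{{\mathbf 1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\title{Poisson Autoregression on a Stochastic Block Model:\\
A Short Proof of the Mean-Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Poisson autoregressions whose $N$ components interact through a
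Stochastic Block Model. Khabou, Marks, Corneck and Cohen proved that, for all
graphs outside a set of very small probability, such a system is within
$O(N^{-1/2})$ of its mean-field limit on average over the nodes, and within
$O(N^{-1/2+\varepsilon})$ at every node. We derive both theorems from one
inequality, which bounds the error at a node by the deviation of its in-degrees
from their means, plus a term common to the whole network. The inequality holds
on deterministic graphs and is proved by induction on time. The only
concentration result needed is Hoeffding's inequality. No auxiliary process,
resolvent kernel or random matrix estimate is used. The proof also shows that,
for large $N$, the bounds are uniform in time as soon as the limiting equation
is subcritical, a condition implied by each of the four stability assumptions
in the original theorems.
\end{abstract}

\section{Introduction}

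Spikes of neurons, reported infections and posts on a social platform are often
recorded as counts, one for each node of a network and each period of time. In
a Poisson autoregression, each count is conditionally Poisson, with a mean
determined by the earlier counts of the neighbouring nodes. On a large dense
network one expects this mean to be almost deterministic. The question is how
large the error is, and whether it accumulates over time.

For Hawkes processes, the continuous-time version of the model,
\citet{DFH} obtained the rate $N^{-1/2}$ on the complete graph, by driving the
system and its limit with the same Poisson noise. \citet{DF} studied linear
Hawkes processes on Erd\H{o}s--R\'enyi graphs. On inhomogeneous random graphs,
\citet{AN22} proved quenched convergence on bounded time intervals and gave
annealed rates. For exponential kernels, \citet{AN23} reached horizons
polynomial in $N$ under a spectral radius condition. In the related setting of
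diffusions, \citet{DGL} bounded the mean-field error on a deterministic graph in
terms of the largest deviation of a degree, with a factor exponential in time.
\citet{LP} obtained time-uniform estimates for diffusions under hypotheses on
the degrees.

In discrete time, \citet{KMCC} established quenched rates on a Stochastic Block
Model (SBM), for summable kernels of either sign. Their Theorem~3.6 concerns the
average error and their Theorem~3.11 the largest error over the nodes. Their
proof, the only earlier one known to us, inserts an auxiliary intensity between
the system and its limit. It bounds this intensity and the two resulting
differences by means of resolvent series of $N\times N$ matrix kernels, a
spectral norm estimate for the centred adjacency matrix, and Gr\"onwall's lemma.
It then goes through the three estimates again with the two-to-infinity norm.

This paper makes two contributions. First, it replaces that argument by an
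induction which gives both theorems at once. We show that the error at a node
$i$ of class $h$ never exceeds
\[
K d^i+a\,w^{h},
\]
where $d^i$ measures how atypical the in-degrees of $i$ are, $w^h$ is a fixed
weight, and $a$ is of the order of $N^{-1/2}$ plus the average of the $d^j$.
Second, the induction requires only that the limiting equation be subcritical.
The distinction between weak and strong stability made by \citet{KMCC} is
therefore not needed.

Several ingredients are borrowed. The one-step estimate of
Lemma~\ref{lem:step} is the usual coupling computation. It follows
\citet[Theorem~8 and Remark~9 of the arXiv version]{DFH}, with the degree term
separated as in \citet[Theorem~1.1]{DGL}. The weight $w$ is a standard device
for non-negative matrices, and the union bound over signs in
Lemma~\ref{lem:degrees} is the standard argument for cut norms. The shape of our
bound has an antecedent in \citet[Section~2.1]{DF}, who observe in the linear
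case that the long-run rate of a node is nearly an affine function of its
in-degree. What we add is that a bound of this shape is preserved by the
one-step estimate.

Section~\ref{sec:def} sets up the model and controls the degrees.
Section~\ref{sec:cvg} states the node-wise inequality and the two theorems, and
compares them with the original statements. Section~\ref{sec:discussion}
comments on the method. Appendix~\ref{app:lemmas} contains two elementary
lemmas and Appendix~\ref{app:proofs} completes the proofs.

\section{Definitions and preliminary results}
\label{sec:def}

\subsection{General notation}

The model and most of the notation are those of \citet{KMCC}. We write
$\N=\{0,1,\dots\}$ and $\N^*=\N\setminus\{0\}$. The sum of a summable sequence
$\phi$ is $\mathcal S(\phi)$. For a matrix, $\rho(\cdot)$ is the spectral radius
and $\|\cdot\|_2$ the spectral norm. The jump rate $\psi:\R\to\R_+$ is Lipschitz
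with constant $L$; its monotonicity will not be used.

The noise is a family $(\Pi^i_t)_{i\in\N^*,t\in\N}$ of independent unit-rate
Poisson processes on $\R_+$, independent of the graph, and $\Pi^i_t(x)$ is the
number of points of $\Pi^i_t$ in $[0,x]$. Expectation over this noise, with the
graph held fixed, is denoted by $\E$. The symbols $\Pb$ and $\Eb$ refer to the
law of the graph.

\subsection{The SBM graph and its in-degrees}

Fix positive proportions $\alpha_1,\dots,\alpha_q$ of sum one, and let
$\alpha_{\min}$ and $\alpha_{\max}$ be the smallest and the largest. Each node
$i\in\{1,\dots,N\}$ has a class $C(i)\in\{1,\dots,q\}$, and class $\ell$ has
exactly $\alpha_\ell N$ nodes. The entries of the adjacency matrix
$\Xi=(\xi^{j\to i})_{i,j\le N}$ are independent Bernoulli variables with means
$p^{C(j)\to C(i)}$. Our bounds depend on $\Xi$ only through
\begin{equation}
\label{eq:d}
\Delta^{i\ell}=\frac1N\sum_{j:C(j)=\ell}\xi^{j\to i}-\alpha_\ell\,p^{\ell\to C(i)},
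\qquad
d^i=\sum_{\ell=1}^q|\Delta^{i\ell}|,
\qquad
\bar d=\frac1N\sum_{i=1}^N d^i .
\end{equation}
Since $|\Delta^{i\ell}|\le\alpha_\ell$, we always have $d^i\le1$. Fix any
constant $\kappa\ge\sqrt q$. For $\varepsilon\in(0,1/2)$, let
\[
D^N=\left\{\bar d\le\frac{\kappa}{\sqrt N}\right\},
\qquad
F^N=\left\{\max_{i\le N}d^i\le\frac{N^\varepsilon}{\sqrt N}\right\},
\qquad
N_\varepsilon=\left(\frac{\ln(8/3)}{2\alpha_{\min}}\right)^{1/(2\varepsilon)}.
\]

\begin{Lemma}
\label{lem:degrees}
For every $N$, $\Pb(D^N)\ge1-\mathrm e^{-N}$. If $N\ge N_\varepsilon$, then
$\Pb(F^N)\ge1-2N\exp(-2\alpha_{\max}N^{2\varepsilon})$.
\end{Lemma}

\begin{proof}
We use the inequality of \citet[Theorem~2]{Hoeffding}: the average of $n$
independent centred variables, each confined to an interval of length one,
exceeds $x>0$ with probability at most $\mathrm e^{-2nx^2}$. For a non-empty set
$I$ of nodes,
\[
\frac1{|I|}\sum_{i\in I}d^i
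=\max_{\sigma}\ \frac1{N|I|}\sum_{i\in I}\sum_{j=1}^N
\sigma_{i,C(j)}\left(\xi^{j\to i}-p^{C(j)\to C(i)}\right),
\]
where $\sigma$ runs over the $2^{q|I|}$ arrays of signs indexed by
$I\times\{1,\dots,q\}$. Hence
\begin{equation}
\label{eq:tail}
\Pb\left(\frac1{|I|}\sum_{i\in I}d^i>x\right)
\le\left(2^q\,\mathrm e^{-2Nx^2}\right)^{|I|}.
\end{equation}
For the first claim, take $I=\{1,\dots,N\}$ and $x=\kappa/\sqrt N$, and note that
$2^q\mathrm e^{-2\kappa^2}\le(2\mathrm e^{-2})^q\le\mathrm e^{-1}$. For the second,
take $x=N^{\varepsilon}/\sqrt N$ and sum over the singletons $I$. This gives
$1-\Pb(F^N)\le2^qN\exp(-2N^{2\varepsilon})$, which suffices because
\[
2(1-\alpha_{\max})N^{2\varepsilon}\ge2(q-1)\alpha_{\min}N^{2\varepsilon}\ge(q-1)\ln2
\qquad\text{for }N\ge N_\varepsilon. \qedhere
\]
\end{proof}

\subsection{The autoregression and its limit}

Let $\mu^1,\dots,\mu^q$ be real numbers and let $\phi^{\ell\to h}$, for
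$\ell,h\le q$, be summable real sequences. The Poisson autoregression is defined
recursively for $t\in\N$ by
\begin{equation}
\label{eq:system}
\lambda^{i,N}_t=\psi\left(\mu^{C(i)}+\frac1N\sum_{j=1}^N\xi^{j\to i}
\sum_{k=0}^{t-1}\phi^{C(j)\to C(i)}_{t-k}Y^{j,N}_k\right),
\qquad Y^{i,N}_t=\Pi^i_t\big(\lambda^{i,N}_t\big).
\end{equation}
Its mean-field limit is driven by the same noise:
\begin{equation}
\label{eq:limit}
\bar\lambda^h_t=\psi\left(\mu^h+\sum_{\ell=1}^q\alpha_\ell\,p^{\ell\to h}
\sum_{k=0}^{t-1}\phi^{\ell\to h}_{t-k}\bar\lambda^\ell_k\right),
\qquad \bar Y^{i,N}_t=\Pi^i_t\big(\bar\lambda^{C(i)}_t\big).
\end{equation}
The intensity $\lambda^{i,N}_t$ is a function of the noise before time $t$, so it
is independent of $\Pi^i_t$. Moreover, $|\Pi^i_t(x)-\Pi^i_t(y)|$ has mean $|x-y|$.
Counts and intensities therefore have the same mean error, which we denote by
\begin{equation}
\label{eq:delta}
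\delta^i_t=\E\big|Y^{i,N}_t-\bar Y^{i,N}_t\big|
=\E\big|\lambda^{i,N}_t-\bar\lambda^{C(i)}_t\big| .
\end{equation}
Note that $\delta^i_0=0$. We also set
\[
G_{h\ell}=L\,\mathcal S\big(|\phi^{\ell\to h}|\big),\qquad
g=\max_{h,\ell}G_{h\ell},\qquad
\bar M_{h\ell}=\alpha_\ell\,p^{\ell\to h}G_{h\ell}.
\]

\begin{Assumption}
\label{ass:sub}
The $q\times q$ matrix $\bar M$ satisfies $\rho(\bar M)<1$.
\end{Assumption}

This is Assumption~2.3 of \citet{KMCC}, who introduce it to study
\eqref{eq:limit} as $t\to\infty$. It makes the series
$w=\sum_{n\ge0}\bar M^n\one$ converge, where $\one=(1,\dots,1)^\top\in\R^q$. All
we need from it is that $w$ has positive entries and that
\begin{equation}
\label{eq:w}
\bar Mw=w-\one .
\end{equation}
We put $W=\max_hw^h$ and $\Lambda=W\max_h\psi(\mu^h)$.

\subsection{Heuristics}

The following explains the form of the bound and is not part of the proof. At
each step, node $i$ inherits a weighted average of the past errors of its
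neighbours. It also receives a new error of order $N^{-1/2}+d^i$. Suppose that
all the $d^i$ vanish and that the past errors are at most $aw^{C(j)}$. By
\eqref{eq:w}, the inherited error is then at most $aw^{C(i)}-a$, which leaves a
margin $a$ for the new one.

If $d^i$ is not small, this margin is insufficient, and we grant node $i$ an
extra allowance $Kd^i$. Every edge has weight $O(1/N)$, so these allowances
together contribute only $O(\bar d)$ to the error of any one node. The margin
covers this as well, provided that $a$ is a suitable multiple of
$N^{-1/2}+\bar d$.

\section{Convergence to the mean-field limit}
\label{sec:cvg}

The next proposition is the core of the paper. In it, $\Xi$ is an arbitrary
matrix of zeros and ones.

\begin{Proposition}
\label{prop:main}
Suppose that Assumption~\ref{ass:sub} holds, and let
\[
K=g(\Lambda+W),\qquad
a=gK\bar d+gq\sqrt{\Lambda/N},\qquad
B=g\big(\Lambda+q\sqrt\Lambda\big).
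\]
If $a\le1$, then
\begin{equation}
\label{eq:main}
\delta^i_t\le Kd^i+a\,w^{C(i)}\qquad\text{for all }i\le N\text{ and }t\in\N .
\end{equation}
Whatever the value of $a$, we have $\delta^i_t\le B(1+g)^t$ for all $i\le N$ and
$t\in\N$.
\end{Proposition}

\begin{proof}
See Appendix~\ref{proof:main}.
\end{proof}

In the two theorems below, the positive constants $C$, $c$ and $N_0$ depend only
on $\kappa$ and on the parameters $(\alpha,p,\phi,\mu,\psi)$. They do not depend
on $N$, $T$, $\varepsilon$ or the graph.

\subsection{Convergence on average over the nodes}

\begin{Theorem}
\label{thm:average}
Under Assumption~\ref{ass:sub}, there are constants $C$, $c$ and $N_0$ such that
the following holds on the event $D^N$, which has probability at least
$1-\mathrm e^{-N}$. For every $N$, every $T\in\N^*$ and every $t\le T$,
\begin{equation}
\label{eq:avg-T}
\frac1N\sum_{i=1}^N\E\big|Y^{i,N}_t-\bar Y^{i,N}_t\big|
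\le\frac C{\sqrt N}\exp\left(c\frac T{\sqrt N}\right).
\end{equation}
If $N\ge N_0$, then
\begin{equation}
\label{eq:avg-all}
\sup_{t\in\N}\ \frac1N\sum_{i=1}^N\E\big|Y^{i,N}_t-\bar Y^{i,N}_t\big|
\le\frac C{\sqrt N}.
\end{equation}
\end{Theorem}

\begin{proof}
See Appendix~\ref{proof:theorems}.
\end{proof}

This contains Theorem~3.6 of \citet{KMCC}, as we now check.

\emph{Hypotheses.} That theorem assumes $\nu<1$, and $\nu_{\mathcal S}<1$ for its
time-uniform part, where
\[
\nu=\alpha_{\max}\big\|(p^{\ell\to h}G_{h\ell})_{h,\ell}\big\|_2,
\qquad
\nu_{\mathcal S}=L\alpha_{\max}\sum_{t\ge0}
\big\|(p^{\ell\to h}|\phi^{\ell\to h}_t|)_{h,\ell}\big\|_2 .
\]
Since $\bar M=(p^{\ell\to h}G_{h\ell})_{h,\ell}\operatorname{diag}(\alpha)$, we
have $\rho(\bar M)\le\|\bar M\|_2\le\nu\le\nu_{\mathcal S}$. Either hypothesis
thus implies Assumption~\ref{ass:sub}.

\emph{Event.} That theorem is stated on
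$E^N=\{\|\Xi-\Eb[\Xi]\|_2\le C_0\sqrt N\}$, where $C_0$ is an absolute constant
such that $\Pb(E^N)\ge1-2\mathrm e^{-N}$. Lemma~\ref{lem:degrees} already
guarantees this probability for $D^N$, but we can also cover $E^N$ itself. The
vector $(\Delta^{i\ell})_{i\le N}$ is the image of the indicator of class $\ell$
under $N^{-1}(\Xi-\Eb[\Xi])$. On $E^N$ its Euclidean norm is therefore at most
$C_0\sqrt{\alpha_\ell}$, and the Cauchy--Schwarz inequality gives
\[
\bar d\le\frac{C_0}{\sqrt N}\sum_{\ell=1}^q\sqrt{\alpha_\ell}\le C_0\sqrt{q/N}.
\]
Hence $E^N\subset D^N$ for the choice $\kappa=\sqrt q\max(1,C_0)$.

\emph{Conclusions.} Its three bounds are \eqref{eq:avg-T} with an extra factor
$T$ on the right, the average of \eqref{eq:avg-T} over $t=1,\dots,T$, and
\eqref{eq:avg-all}.

\subsection{Convergence uniformly over the nodes}

\begin{Theorem}
\label{thm:uniform}
Under Assumption~\ref{ass:sub}, there are constants $C$, $c$ and $N_0$ with the
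following property. Let $\varepsilon\in(0,1/2)$ and $N\ge N_\varepsilon$. The
event $D^N\cap F^N$ has probability at least
$1-2N\exp(-2\alpha_{\max}N^{2\varepsilon})-\mathrm e^{-N}$. On this event, for
every $T\in\N^*$ and every $t\le T+1$,
\begin{equation}
\label{eq:max-T}
\max_{i\le N}\E\big|Y^{i,N}_t-\bar Y^{i,N}_t\big|
\le C\,\frac{N^\varepsilon+\exp\big(cT/\sqrt N\big)}{\sqrt N}.
\end{equation}
If also $N\ge N_0$, then on the same event
\begin{equation}
\label{eq:max-all}
\sup_{t\in\N}\ \max_{i\le N}\E\big|Y^{i,N}_t-\bar Y^{i,N}_t\big|
\le\frac{C N^\varepsilon}{\sqrt N}.
\end{equation}
\end{Theorem}

\begin{proof}
See Appendix~\ref{proof:theorems}.
\end{proof}

This contains Theorem~3.11 of \citet{KMCC}, read as explained in
Remark~\ref{rem:threshold}. The hypotheses of that theorem include $\nu<1$ or
$\nu_{\mathcal S}<1$, together with conditions in the uniform norm that we do not
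need. Its event is $E^N\cap F^N$, where $F^N$, constructed in the proof of their
Proposition~3.7, is the same as ours. Its conclusions are \eqref{eq:max-all}, and
\eqref{eq:max-T} with the larger right-hand side
$CT\big(N^\varepsilon+T\exp(cT/\sqrt N)\big)/\sqrt N$.

\begin{Remark}
\label{rem:threshold}
The condition $N\ge N_0$ is not printed in the time-uniform part of their
Theorem~3.11. It is inherited from their Propositions~3.4 and~3.5, on which the
proof relies, and it cannot be omitted.

To see this, take $q=N=2$, $\alpha_\ell=p^{\ell\to h}=1/2$, $\mu^h=1$ and
$\psi(x)=\max(x,0)$. Let every kernel equal $3/2$ at lag one and zero elsewhere.
Then $N_\varepsilon<1$, and all four stability constants of \citet{KMCC} equal
$3/4$. The graph with all four edges has $d^i=1/2$, so it lies in $F^2$. It has
$\|\Xi-\Eb[\Xi]\|_2=1$. This value of the norm has probability
$1/2>2\mathrm e^{-2}$, so the graph must lie in $E^2$ as well. On this graph
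$\E\lambda^{i,2}_t=1+\frac32\E\lambda^{i,2}_{t-1}$ tends to infinity, whereas
$\bar\lambda^h_t\le4$.
\end{Remark}

\section{Discussion}
\label{sec:discussion}

Proposition~\ref{prop:main} shows that the approximation does not rest on
spectral properties of the graph. It is enough that most nodes receive about the
right number of edges from each class, and the graph may even be disconnected.
Independence of the edges enters only in Lemma~\ref{lem:degrees}, and any other
estimate on the degrees can be inserted in \eqref{eq:main}. For example,
\eqref{eq:tail} gives $\max_id^i\le\sqrt{2\ln N/N}$ outside an event of
probability at most $2^qN^{-3}$. With this event in place of $F^N$ and $N\ge2$,
the factor $N^\varepsilon$ in \eqref{eq:max-all} can be replaced by
$\sqrt{\ln N}$.

The induction does use that every edge has weight $O(1/N)$, so it is tailored to
dense graphs. We have not treated diluted graphs, nor the continuous-time
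analogue sketched in Appendix~A of \citet{KMCC}.

\appendix

\section{Technical lemmata}
\label{app:lemmas}

Assumption~\ref{ass:sub} is in force in both appendices.

\begin{Lemma}
\label{lem:bounded}
For all $h\le q$ and $t\in\N$, we have $0\le\bar\lambda^h_t\le\Lambda$.
\end{Lemma}

\begin{proof}
Let $m=\max_h\psi(\mu^h)$. Suppose that $\bar\lambda^\ell_k\le mw^\ell$ for all
$\ell$ and all $k<t$, which is an empty condition when $t=0$. Then
\eqref{eq:limit}, the Lipschitz property and \eqref{eq:w} give
$0\le\bar\lambda^h_t\le m+m(\bar Mw)^h=mw^h$. By induction,
$\bar\lambda^h_t\le mw^h\le\Lambda$ for all $t$.
\end{proof}

\begin{Lemma}
\label{lem:step}
Let $t\ge1$, and let $u\in\R_+^N$ be such that $\delta^j_k\le u^j$ for all
$j\le N$ and all $k<t$. Then, for every node $i$,
\[
\delta^i_t\le\frac1N\sum_{j=1}^N\xi^{j\to i}G_{C(i)C(j)}\,u^j
+g\Lambda d^i+gq\sqrt{\Lambda/N}.
\]
\end{Lemma}

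\begin{proof}
Let $h=C(i)$. By \eqref{eq:system}, \eqref{eq:limit} and the Lipschitz property,
\begin{equation}
\label{eq:lip}
\delta^i_t\le\sum_{\ell=1}^q\sum_{k=0}^{t-1}L\big|\phi^{\ell\to h}_{t-k}\big|\,\E|Z^\ell_k|,
\qquad\text{where}\quad
Z^\ell_k=\frac1N\sum_{j:C(j)=\ell}\xi^{j\to i}Y^{j,N}_k
-\alpha_\ell\,p^{\ell\to h}\bar\lambda^\ell_k .
\end{equation}
Using \eqref{eq:d}, we write
\[
Z^\ell_k=\frac1N\sum_{j:C(j)=\ell}\xi^{j\to i}\big(Y^{j,N}_k-\bar Y^{j,N}_k\big)
+\Delta^{i\ell}\bar\lambda^\ell_k
+\frac1N\sum_{j:C(j)=\ell}\xi^{j\to i}\big(\bar Y^{j,N}_k-\bar\lambda^\ell_k\big).
\]
In the last sum, the $\bar Y^{j,N}_k$ are independent Poisson variables with mean
$\bar\lambda^\ell_k$, which is at most $\Lambda$ by Lemma~\ref{lem:bounded}. The
last term is therefore centred, with variance at most $\Lambda/N$. Together with
\eqref{eq:delta}, this yields
\[
\E|Z^\ell_k|\le\frac1N\sum_{j:C(j)=\ell}\xi^{j\to i}u^j
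+\Lambda|\Delta^{i\ell}|+\sqrt{\Lambda/N}.
\]
The right-hand side does not depend on $k$. Insert it in \eqref{eq:lip} and use
$\sum_{k<t}L|\phi^{\ell\to h}_{t-k}|\le G_{h\ell}\le g$.
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{proof:main}

Both bounds hold at $t=0$, since $\delta^i_0=0$. We argue by induction on $t$.

Let $a\le1$ and suppose that \eqref{eq:main} holds at all times before $t$. For a
node $i$ of class $h$, \eqref{eq:d} and \eqref{eq:w} give
\[
\frac1N\sum_{j=1}^N\xi^{j\to i}G_{hC(j)}\,w^{C(j)}
=\sum_{\ell=1}^q\big(\alpha_\ell\,p^{\ell\to h}+\Delta^{i\ell}\big)G_{h\ell}\,w^\ell
\le w^h-1+gWd^i .
\]
Since $\xi^{j\to i}\le1$, we also have
$\frac1N\sum_j\xi^{j\to i}G_{hC(j)}\,d^j\le g\bar d$. Lemma~\ref{lem:step} with
$u^j=Kd^j+aw^{C(j)}$ now gives
\begin{align*}
\delta^i_t
&\le gK\bar d+a\big(w^h-1+gWd^i\big)+g\Lambda d^i+gq\sqrt{\Lambda/N}\\
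&=aw^h+g(aW+\Lambda)\,d^i\\
&\le aw^h+Kd^i .
\end{align*}
The equality follows from the definition of $a$, and the last step from $a\le1$.
This proves \eqref{eq:main}.

For the second bound, apply Lemma~\ref{lem:step} with $u^j=B(1+g)^{t-1}$. As
$d^i\le1$, we obtain $\delta^i_t\le gB(1+g)^{t-1}+B\le B(1+g)^t$. \qed

\subsection{Proof of Theorems~\ref{thm:average} and~\ref{thm:uniform}}
\label{proof:theorems}

The probabilities of the events come from Lemma~\ref{lem:degrees}. Let
$A=g(K\kappa+q\sqrt\Lambda)$, so that $a\le A/\sqrt N$ on $D^N$, and set
\[
N_0=1+A^2,\qquad c=1+g\sqrt{N_0},\qquad C=1+K\kappa+AW+B(1+g)\sqrt{N_0}.
\]

Suppose that $N\ge N_0$. On $D^N$ we have $a\le1$, so \eqref{eq:main} gives
\[
\delta^i_t\le Kd^i+\frac{AW}{\sqrt N}\qquad\text{for all }i\le N\text{ and }t\in\N .
\]
The average of the right-hand side over $i$ is at most $(K\kappa+AW)/\sqrt N$. On
$F^N$, its maximum over $i$ is at most $(K+AW)N^\varepsilon/\sqrt N$. Since
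$\kappa\ge1$, this proves \eqref{eq:avg-all} and \eqref{eq:max-all}, and hence
\eqref{eq:avg-T} and \eqref{eq:max-T} for these $N$.

Suppose now that $N<N_0$, so that $r=\sqrt{N_0/N}>1$. For every node $i$ and
every $t\le T+1$, the second bound of Proposition~\ref{prop:main} gives
\[
\delta^i_t\le B(1+g)\,\mathrm e^{gT}\le B(1+g)\,r\,\mathrm e^{grT}
\le\frac C{\sqrt N}\exp\left(c\frac T{\sqrt N}\right).
\]
This proves \eqref{eq:avg-T} and \eqref{eq:max-T} for the remaining $N$. \qed

\end{document}
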